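# Propagation of Outliers in Wasserstein Barycenters and Weak Consistency of Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a Wasserstein barycenter on $\mathbb R^d$ can be carried away by small, remote parts of the measures being averaged. We show that if each of them has mass at most $\varepsilon$ outside a ball, then the barycenter has mass at most $Cd\log(2d)\,\varepsilon$ outside the doubled ball. This holds whatever the number of measures and the position of their outliers, and the factor $d\log d$ is optimal, logarithm included. We deduce a stability theorem for barycenters in the weak topology, in which quantiles take the place of second moments. As a consequence, the Bayesian Wasserstein barycenter converges weakly to the true model under Schwartz's Kullback–Leibler condition, with no assumption on the prior beyond the one used to define the estimator. Examples show that this convergence can fail in $W_1$, and that the result is false in Hilbert space.

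## Introduction

Given a prior $\Pi$ on probability measures over $\mathbb R^d$ and its posterior $\Pi_n$ after $n$ observations, Backhoff-Veraguas, Fontbona, Rios and Tobar [5] proposed to estimate the law of the data by the *Bayesian Wasserstein barycenter* (BWB). For the quadratic cost, this is a minimizer $\hat m^n$ of
$$\nu\mapsto\int W_2^2(m,\nu)\,\Pi_n(dm).$$
It is a horizontal counterpart of the Bayesian model average (BMA) $\int m\,\Pi_n(dm)$. They showed that the BWB is smaller than the BMA in the convex order, and that it is consistent in Wasserstein distance when the models have uniformly bounded exponential moments.

The BMA has a property that needs no moments. If every model has mass at most $\varepsilon$ outside a ball, then so does their mixture. More generally, mixing preserves small weak neighborhoods, and so Schwartz's theorem [19] makes the BMA weakly consistent whenever the true model lies in the Kullback–Leibler support of $\Pi$.

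The goal of this work is to decide whether the BWB shares this property. There is reason to doubt it. A point of the barycenter is an average of one point from each model, and a single remote term can displace it arbitrarily far. With $K$ models the union bound allows a mass $K\varepsilon$ to be affected, and a posterior usually charges infinitely many models. Robust statistics knows this danger as *propagation of outliers* [2].

In Section 1 we recall some facts on barycenters and reduce their study to finite arrays. In Section 2 we prove our main result: outliers do propagate, but the worst amplification of their mass is exactly of order $d\log d$. Thus the ordinary barycenter has breakdown point of order $1/(d\log d)$ when *all* its inputs are contaminated.

To our knowledge, no bound independent of the number of inputs was known for $d\ge2$. Work on robust barycenters changes the estimator, by trimming [3] or by modifying the cost [7, 10], and the breakdown point in [7] concerns the replacement of entire inputs. Closer to our contamination model are [4, 14], which express the breakdown point of an optimal map from a fixed reference measure through halfspace depth. Here the reference measure is the barycenter itself, which moves with the outliers.

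In Section 3 we show that barycenters are stable in the weak topology. The general stability theorem of Le Gouic and Loubes [13] requires convergence of second moments, and the quantitative estimates of [8] concern compact domains. We then obtain Schwartz's theorem for the BWB. Earlier consistency results in Wasserstein distance control the tails or moments of the models [5, 9, 15], or work in parametric families [17]. Ours also applies when the mean of the BWB diverges, and when the true model has no mean. Throughout we use the quadratic cost and minimize over all of $\mathcal W_2(\mathbb R^d)$.

**Notation:**

- $\mathcal P(\mathbb R^d)$ carries the weak topology, and $M_2(m)=\int|x|^2m(dx)$.
- $\mathcal W_2$ is the set of $m$ with $M_2(m)<\infty$, and $\mathcal W_2(\mathcal W_2)$ is the set of laws $\Gamma$ on $\mathcal W_2$ with $\int M_2\,d\Gamma<\infty$. Both Wasserstein distances are written $W_2$.
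- $\partial\varphi$ is the graph of the subdifferential of a convex function $\varphi$, and $\varphi^*$ is its Legendre transform.
- $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $\|\cdot\|_{\rm Fro}$ is the Frobenius norm.

## 1. Wasserstein barycenters and optimal arrays

### 1.1. A quick review

A *barycenter* of $\Gamma\in\mathcal W_2(\mathcal W_2)$ is a minimizer over $\mathcal W_2$ of $\nu\mapsto\int W_2^2(m,\nu)\Gamma(dm)$. Barycenters exist but need not be unique. If $W_2(\Gamma_j,\Gamma)\to0$, any sequence of barycenters of the $\Gamma_j$ is precompact in $\mathcal W_2$, and its limit points are barycenters of $\Gamma$ [13, Theorems 2 and 3].

For $\Gamma=\sum_ap_a\delta_{m_a}$, the barycenters are exactly the laws of $\sum_ap_aY_a$, where the coupling of the $Y_a\sim m_a$ solves
$$\max\ \mathbb E\Big|\sum_ap_aY_a\Big|^2;\tag{1.1}$$
see [1]. This follows by gluing optimal plans and using
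$$\sum_ap_a|x-y_a|^2=|x-\bar y|^2+\sum_ap_a|y_a|^2-|\bar y|^2,\qquad\bar y=\sum_ap_ay_a.$$
The same argument covers countable families in a Hilbert space.

We measure tails by the *radial quantiles*
$$r_\varepsilon(m):=\min\{r\ge0:\ m(|x|>r)\le\varepsilon\},\qquad\varepsilon>0.$$
They are weakly lower semicontinuous in $m$. By Markov's inequality,
$$r_\varepsilon(m)\le\frac{1+M_2(m)}{\varepsilon},\qquad r_{2\varepsilon}(m')\le r_\varepsilon(m)+\frac{W_2(m,m')}{\varepsilon}.\tag{1.2}$$

### 1.2. Optimal arrays

**Definition 1.1.** An *array* consists of finitely many rows $a$, with weights $p_a>0$ summing to one, and entries $y_{a,i}\in\mathbb R^d$ for $i\in[L]$. We associate with it
$$m_a=\frac1L\sum_i\delta_{y_{a,i}},\qquad\Gamma'=\sum_ap_a\delta_{m_a},\qquad x_i=\sum_ap_ay_{a,i},\qquad\nu'=\frac1L\sum_i\delta_{x_i}.$$
The array is *optimal* if a uniformly chosen column solves (1.1).

For an optimal array, $\nu'$ is a barycenter of $\Gamma'$, and permuting entries within rows cannot increase $\sum_i|x_i|^2$.

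**Lemma 1.2.** *Let $\nu$ be a barycenter of $\Gamma\in\mathcal W_2(\mathcal W_2)$ and let $\delta>0$. There are optimal arrays, with $L$ arbitrarily large, such that $W_2(\Gamma,\Gamma')<\delta$ and $W_2(\nu,\nu')<\delta$.*

*Proof.* For small $\eta>0$, the law $(1-\eta)\Gamma+\eta\delta_\nu$ is close to $\Gamma$ and has $\nu$ as its only barycenter. Approximate it by a finitely supported law $\Gamma'$ whose models have finite support and rational masses. By the stability theorem above, all barycenters of a sufficiently good approximation are close to $\nu$. For $\Gamma'$, problem (1.1) is a linear program over a rational polytope, so it has a rational solution. This solution is an optimal array, and repeating its columns makes $L$ large. ∎

The second inequality in (a) below is a discrete relative of the second-order balance condition of Kim and Pass [12].

**Lemma 1.3.** *Every optimal array has the following properties.*

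*(a) For all $a,i,j$,*
$$(y_{a,i}-y_{a,j})\cdot(x_i-x_j)\ge0,\qquad\sum_ap_a|y_{a,i}-y_{a,j}|\le d\,|x_i-x_j|.$$

*(b) Let $B\ne\emptyset$ be a set of columns and let $\rho_a\ge0$. Suppose that, in each row, $|y_{a,j}|\le\rho_a$ for at least half of the $j\in B$. Then for every $i$,*
$$\sum_ap_a(|y_{a,i}|-\rho_a)_+\le2d\max_{j\in B}|x_i-x_j|.$$

*(c) There are convex $\varphi_a:\mathbb R^d\to\mathbb R$ such that $(x_i,y_{a,i})\in\partial\varphi_a$ and $\sum_ap_a\varphi_a(z)\le|z|^2/2$ for all $z$, with equality at every $x_i$.*

*Proof.* (a) Put $\Delta_a=y_{a,i}-y_{a,j}$. Exchanging entries $i$ and $j$ in some rows preserves $x_i+x_j$. By optimality and the parallelogram law,
$$\Big|\sum_a\pm\,p_a\Delta_a\Big|\le|x_i-x_j|$$
for every choice of signs. A single minus sign gives the first claim. For the second, choose the signs of a fixed coordinate of the $\Delta_a$, then sum over the $d$ coordinates.

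(b) In each row, $(|y_{a,i}|-\rho_a)_+\le\frac2{|B|}\sum_{j\in B}|y_{a,i}-y_{a,j}|$. Now apply (a).

(c) Linear programming duality gives functions $t_a$ on $\operatorname{supp}m_a$ with $\sum_ap_at_a(y_a)\ge\frac12|\sum_ap_ay_a|^2$, with equality on the columns. Set $\varphi_a(z)=\max_y\{y\cdot z-t_a(y)\}$. Then $\sum_ap_a\varphi_a(z)\le|z|^2/2$. At $z=x_i$ the entries of column $i$ attain this bound, so each of them attains the maximum in its row. ∎

## 2. Propagation of outliers

### 2.1. A quantile inequality

**Theorem 2.1.** *There is a universal constant $C$ such that, for every $d\ge1$, every $\Gamma\in\mathcal W_2(\mathcal W_2)$, every barycenter $\nu$ of $\Gamma$ and every $\varepsilon>0$,*
$$\nu\Big(|x|>2\int r_\varepsilon(m)\,\Gamma(dm)\Big)\le C\,d\log(2d)\,\varepsilon.$$

In particular, if $m(|x|>r)\le\varepsilon$ for $\Gamma$-a.e. $m$, then $\nu(|x|>2r)\le Cd\log(2d)\,\varepsilon$. We make two comments before the proof.

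**Remark 2.2.** For $d=1$ the result is immediate. The quantile function of $\nu$ is the average of those of the models, and that of $m$ is bounded in absolute value by $r_\varepsilon(m)$ on $(\varepsilon,1-\varepsilon)$.

**Example 2.3.** The comparison with the BMA in [5, Section 3.1] rests on the fixed-point equation $\int T_\nu^m(x)\Gamma(dm)=x$, where $T_\nu^m$ is the optimal map from $\nu$ to $m$. This equation does not suffice for Theorem 2.1. In the plane, let $m_\theta=(1-\varepsilon)\delta_0+\varepsilon\delta_\theta$ with $\theta$ uniform on the unit circle. Let $\nu$ be uniform on the circle of radius $\sin(\pi\varepsilon)/\pi$. The map $T_\nu^{m_\theta}$ sends the arc of mass $\varepsilon$ centered in direction $\theta$ to $\theta$, and the rest to $0$. The equation therefore holds. Yet $r_\varepsilon(m_\theta)=0$ and $\nu(\{0\})=0$, however small $\varepsilon$ is.

We will use a capped variant of the online $\ell_1$ Lewis weights of Woodruff and Yasuda [20]. See Appendix A for the proof.

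**Lemma 2.4.** *Let $u_1,\dots,u_n\in\mathbb R^d$ be unit vectors, and let $k\ge1$ and $\delta>0$. There are weights $w_j\in(0,1]$, at most $10kd\log(1+n/\delta)$ of which differ from $1$, such that for all $j\le l\le n$ and $y\in\mathbb R^d$,*
$$4k\,w_j|y\cdot u_j|\le\delta|y|+\sum_{j'\le l}w_{j'}|y\cdot u_{j'}|.$$

The core of Theorem 2.1 is the following finite statement.

**Proposition 2.5.** *Consider an optimal array, an integer $k\ge1$ and numbers $\rho_a\ge0$. Suppose each row $a$ has at most $k$ entries with $|y_{a,i}|>\rho_a$, and put $\rho=\sum_ap_a\rho_a$. Then the number $N$ of columns with $|x_i|>2\rho$ is at most $C_0\,kd\log(2d)$, with $C_0$ universal.*

*Proof.* We may assume $N\ge4kd$. If $\rho=0$, increase the $\rho_a$ slightly, which does not change $N$. After rescaling we may then assume $\rho=1/2$.

Call $y_{a,i}$ an *outlier* if $|y_{a,i}|>\rho_a$, and *regular* otherwise. Let $z_{a,i}=y_{a,i}$ for outliers and $z_{a,i}=0$ otherwise, and put $z_i=\sum_ap_az_{a,i}$. Then $|x_i-z_i|\le1/2$. The $N$ columns with $|x_i|>1$ satisfy $|z_i|\ge|x_i|/2$. For them we define
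$$u_i=z_i/|z_i|,\qquad t_{ij}=u_i\cdot u_j,\qquad A_l=\{i:2^l<|x_i|\le2^{l+1}\}\quad(l\ge0).$$
Many unit vectors in $\mathbb R^d$ must have a large value of $\sum t_{ij}^2$. We bound a weighted version of this sum, treating close and distant shells $A_l$ separately.

*Step 1: one shell.* We claim that for every unit vector $e$,
$$\sum_{i\in A_l}|e\cdot u_i|\le10\sqrt{k|A_l|}.\tag{2.1}$$
This is trivial if $|A_l|<2k$. Otherwise fix $B\subset A_l$ with $|B|=k$. In each row, permute the entries indexed by $A_l$ so that all outliers among them with $e\cdot y>0$ lie in $B$, and the rest of $B$ holds regular entries. The new column averages $x_i'$ satisfy $\sum_{A_l}|x_i'|^2\le4^{l+1}|A_l|$, by optimality. Hence, by Cauchy–Schwarz,
$$\sum_{i\in A_l}(e\cdot z_i)_+\le\sum_ap_a\sum_{i\in A_l}(e\cdot z_{a,i})_+\le\sum_{i\in B}e\cdot x_i'+\frac k2\le\frac52\,2^l\sqrt{k|A_l|}.$$
Adding the same bound for $-e$ and using $|z_i|\ge2^{l-1}$ gives (2.1).

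*Step 2: moments in one shell.* For any weights $w_i\in[0,1]$, put $v_l=\sum_{A_l}w_iu_i$ and $\Sigma_l=\sum_{A_l}w_iu_iu_i^t$. Then
$$|v_l|^2\le100\,k|A_l|,\qquad\|\Sigma_l\|_{\rm Fro}^2\le160\,k|A_l|.\tag{2.2}$$
The first bound follows from (2.1). For the second we use the Gaussian argument behind the little Grothendieck inequality [16]. Let $G$ be a standard Gaussian vector and $f=\sum_{A_l}w_i\operatorname{sign}(u_i\cdot G)u_i$. Then $|f|^2\le100k|A_l|$ by (2.1), and $\mathbb E[fG^t]=\sqrt{2/\pi}\,\Sigma_l$. Bessel's inequality gives $\frac2\pi\|\Sigma_l\|_{\rm Fro}^2\le\mathbb E|f|^2$, as required.

Taking $w_i=1$ and using $(\operatorname{tr}\Sigma_l)^2\le d\|\Sigma_l\|_{\rm Fro}^2$, we also obtain $|A_l|\le160kd$.

*Step 3: choice of weights.* Let $\Lambda\ge2$ be the least integer with $D:=2^\Lambda\ge Nd/k$. Put $\delta=k/d$, so that $N/D\le\delta$. From the $N$ columns, discard those in $A_0,\dots,A_{\Lambda-1}$. Discard also those in a set $B_0$ of $2k$ columns of the whole array having the smallest values of $|x_j|$.

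Order the remaining set $I$ by non-increasing $|x_i|$, and let $(w_i)_{i\in I}$ be given by Lemma 2.4. Set $w_i=0$ outside $I$. Since $\log(1+N/\delta)\le\log(1+D)\le\Lambda$,
$$W:=\sum_iw_i\ge N-172\,kd\Lambda.\tag{2.3}$$
For $i\in I$ we have $|z_i|\ge D/2$, and Lemma 1.3(b) with $B=B_0$ gives
$$\sum_ap_a|z_{a,i}|\le4d|x_i|+\tfrac12\le10\,d\,|z_i|.\tag{2.4}$$

*Step 4: distant shells.* Fix $i\in I\cap A_l$, and let $J_i$ consist of the $j\in I$ lying in shells of index greater than $l+\Lambda$. This is an initial segment of $I$, and $|x_j|\ge D|x_i|$ on it. Fix a row $a$ and put $y=z_{a,i}$. If $j\in J_i$ and $y_{a,j}$ is regular, then
$$y\cdot u_j\le2\rho_a+3|y|/D.\tag{2.5}$$
This is clear if $y=0$. Otherwise $y=y_{a,i}$, and Lemma 1.3(a) gives
$$(y-y_{a,j})\cdot z_j\le(y-y_{a,j})\cdot(x_i+z_j-x_j)\le\tfrac32(|y|+\rho_a)|x_i|.$$
Dividing by $|z_j|\ge D|x_i|/2$ and using $D\ge4$ proves (2.5).

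At most $k$ indices $j\in J_i$ are not covered by (2.5). We bound their contribution by Lemma 2.4, obtaining
$$\sum_{j\in J_i}w_j(y\cdot u_j)_+\le\frac14\Big(\delta|y|+\sum_{j\in J_i}w_j|y\cdot u_j|\Big)+N\Big(2\rho_a+\frac{3|y|}D\Big).$$
With $\psi(t)=t+|t|/2=2t_+-|t|/2$, this implies
$$\sum_{j\in J_i}w_j\psi(z_{a,i}\cdot u_j)\le7\delta|z_{a,i}|+4N\rho_a.$$
The function $\psi$ is convex and positively homogeneous. Averaging over $a$, dividing by $|z_i|$ and using (2.4), we find
$$\sum_{j\in J_i}w_j\psi(t_{ij})\le70\,\delta d+4N/D\le74k.\tag{2.6}$$

*Step 5: conclusion.* Call an ordered pair $(i,j)\in I^2$ *near* if its shell indices differ by at most $\Lambda$, and *far* otherwise. The sums over near pairs of $w_iw_jt_{ij}$ and of $w_iw_jt_{ij}^2$ are the sums over $|l-l'|\le\Lambda$ of $v_l\cdot v_{l'}$ and of $\operatorname{tr}(\Sigma_l\Sigma_{l'})$. By (2.2) and $2\Lambda+1\le3\Lambda$,
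$$\sum_{\rm near}w_iw_jt_{ij}\le300\Lambda kN,\qquad\sum_{\rm near}w_iw_jt_{ij}^2\le480\Lambda kN.$$
The sum of $w_iw_jt_{ij}$ over all pairs is $|\sum_iw_iu_i|^2\ge0$. Its far part is therefore at least $-300\Lambda kN$. By (2.6) and symmetry, $\sum_{\rm far}w_iw_j\psi(t_{ij})\le148kN$. Consequently
$$\sum_{\rm far}w_iw_jt_{ij}^2\le\sum_{\rm far}w_iw_j|t_{ij}|\le2(148+300\Lambda)kN\le748\Lambda kN.$$
The matrix $\sum_iw_iu_iu_i^t$ has trace $W$, so
$$W^2/d\le\sum_{i,j}w_iw_jt_{ij}^2\le1228\,\Lambda kN.$$
By (2.3), either $N\le344kd\Lambda$ or $W\ge N/2$. In both cases $s=N/(kd)$ satisfies
$$s\le5000\Lambda\le5000\big(1+\log_2(sd^2)\big).$$
This forces $s\le C_0\log(2d)$. ∎

*Proof of Theorem 2.1.* Fix $r>2\int r_\varepsilon\,d\Gamma$, and take an array from Lemma 1.2 with $L\ge1/\varepsilon$. Apply Proposition 2.5 with $\rho_a=r_{2\varepsilon}(m_a)$ and $k=\lceil2\varepsilon L\rceil\le3\varepsilon L$. By (1.2), $2\rho<r$ when the approximation is good enough. Hence $\nu'(|x|>r)\le3C_0d\log(2d)\varepsilon$. The Portmanteau theorem transfers this bound to $\nu$. Finally, let $r$ decrease to $2\int r_\varepsilon\,d\Gamma$. ∎

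### 2.2. Optimality of the factor $d\log d$

Linear amplification is easy to produce. For the $2d$ models $(1-\varepsilon)\delta_0+\varepsilon\delta_{\pm e_l}$ with $2d\varepsilon\le1$, it is optimal in (1.1) to place all outliers on disjoint events. This gives a barycenter with mass $2d\varepsilon$ off the origin. Outliers at many different scales can do more.

**Theorem 2.6.** *There is a universal $c>0$ with the following property. For every $d\ge1$ and $\varepsilon\in(0,1]$ there is a finite family of finitely supported models, each with mass at most $\varepsilon$ off the origin, whose barycenter $\nu$ is unique and satisfies*
$$\nu(\mathbb R^d\setminus\{0\})\ge\min\{1,\ c\,d\log(2d)\,\varepsilon\}.$$

**Remark 2.7.** Start from models supported in the unit ball, and let an adversary move a mass $\varepsilon$ of each one. If $Cd\log(2d)\varepsilon\le1/2$, half of the barycenter stays in the ball of radius $2$. If $cd\log(2d)\varepsilon\ge1$, dilating the family in Theorem 2.6 shows that all of it can be expelled from any ball. The worst-case breakdown point is therefore of order $1/(d\log(2d))$.

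The geometric input is the next lemma, proved in Appendix B.

**Lemma 2.8.** *For every large prime $q$, put $n=q^3$ and $N=n\lfloor(\log q)/100\rfloor$. There are nonzero vectors $v_i$ and $Y_{i,J}$ in $\mathbb R^{6n}$, for $i\in[N]$ and $J\in[n]$, such that $v_i=\frac1n\sum_JY_{i,J}$ and:*

*(a) $\big|\frac1n\sum_{J\in A}Y_{i,J}\big|^2<\frac{|A|}n|v_i|^2$ for every $i$ and every nonempty proper subset $A$ of $[n]$;*

*(b) for every $(i,J)$, the numbers $Y_{i,J}\cdot v_j$ with $j>i$ are nonzero, and at most one of them is positive.*

*Proof of Theorem 2.6.* For bounded $d$, a single model with mass $\varepsilon$ off the origin suffices if $c$ is small. For large $d$, Bertrand's postulate provides a prime $q$ with $6q^3\le d<48q^3$. In Lemma 2.8 we then have $N\ge2cd\log(2d)$, for a suitable $c$.

Put $G_i=\{i\}\times[n]$, $\Omega=\bigcup_iG_i$ and $\eta_{(i,J)}=s_iY_{i,J}/n$, with scales $s_i>0$ to be chosen. Define
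$$H_i=\{(i',J):\ i'<i,\ Y_{i',J}\cdot v_i>0\},\qquad S_i=G_i\cup H_i.$$
By (b), each $\omega\in\Omega$ lies in at most two of the $S_i$. Write $\eta(S)=\sum_{\omega\in S}\eta_\omega$, and likewise $t(S)$.

We choose the $s_i$ and real numbers $t_\omega$ inductively so that $\eta(S_i)\neq0$ and, for all $S\subset G_1\cup\dots\cup G_i$,
$$|\eta(S)|^2\le t(S),\quad\text{with equality exactly for }S\in\{\emptyset,S_1,\dots,S_i\}.\tag{2.7}$$
At stage $i$, set
$$t_\omega=\tfrac1n\big(|s_iv_i+\eta(H_i)|^2-t(H_i)\big),\qquad\omega\in G_i.$$
Write $S=(\{i\}\times A)\cup B$ with $B\subset G_1\cup\dots\cup G_{i-1}$. If $A=\emptyset$, use the induction hypothesis. If $A$ is nonempty and proper, then as $s_i\to\infty$,
$$|\eta(S)|^2-t(S)=s_i^2\Big(\Big|\frac1n\sum_{J\in A}Y_{i,J}\Big|^2-\frac{|A|}n|v_i|^2\Big)+O(s_i),$$
which is eventually negative by (a). If $A=[n]$, the difference vanishes for $B=H_i$. For other $B$ it equals $2s_i\,v_i\cdot(\eta(B)-\eta(H_i))+O(1)$, which is eventually negative by (b) and the definition of $H_i$. So any large enough $s_i$ works.

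Let $\theta=\min(1,N\varepsilon/2)$ and $\varepsilon_\omega=\frac\theta N\#\{i:\omega\in S_i\}\le\varepsilon$. Give equal weights to the models
$$m_\omega=(1-\varepsilon_\omega)\delta_0+\varepsilon_\omega\delta_{|\Omega|\eta_\omega},\qquad\omega\in\Omega.$$
A coupling of them is a random set $S\subset\Omega$ with $\mathbb P(\omega\in S)=\varepsilon_\omega$. Its value in (1.1) is $\mathbb E|\eta(S)|^2$. By (2.7) this is at most $\sum_\omega\varepsilon_\omega t_\omega$, with equality exactly when $S\in\{\emptyset,S_1,\dots,S_N\}$ a.s.

Equality is attained by giving probability $\theta/N$ to each $S_i$. There is no other maximizer, because the indicators of the $S_i$ are linearly independent. The barycenter is thus
$$(1-\theta)\delta_0+\frac\theta N\sum_i\delta_{\eta(S_i)},$$
which has mass $\theta$ off the origin. ∎

## 3. Weak consistency of the Bayesian Wasserstein barycenter

### 3.1. Stability in the weak topology

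**Theorem 3.1.** *Let $\nu_n$ be barycenters of $\Gamma_n\in\mathcal W_2(\mathcal W_2)$. Suppose that $\Gamma_n\to\Gamma$ weakly as laws on $\mathcal P(\mathbb R^d)$, and that*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\int(r_\varepsilon(m)-K)_+\,\Gamma_n(dm)=0\quad\text{for every }\varepsilon>0.\tag{3.1}$$
*Then $(\nu_n)$ is tight, and:*

*(i) if $\Gamma\in\mathcal W_2(\mathcal W_2)$, every weak limit point of $(\nu_n)$ is a barycenter of $\Gamma$;*

*(ii) if $\Gamma=\delta_{m_0}$ for an arbitrary $m_0\in\mathcal P(\mathbb R^d)$, then $\nu_n\to m_0$ weakly.*

*Proof.* Condition (3.1) gives $\sup_n\int r_\varepsilon\,d\Gamma_n<\infty$ for every $\varepsilon$, so tightness follows from Theorem 2.1. Pass to a subsequence with $\nu_n\to\nu$. By Lemma 1.2 with $\delta=1/n$, we may assume that $(\Gamma_n,\nu_n)$ comes from an optimal array. This replacement preserves (3.1), by (1.2).

Draw a row $a$ of the $n$-th array with probability $p_a$. Denote by $m_n$ its model, by $\varphi_n$ its potential from Lemma 1.3(c), and by $\gamma_n=\frac1L\sum_i\delta_{(x_i,y_{a,i})}$ its coupling of $\nu_n$ and $m_n$.

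*Step 1: uniform integrability.* Let $x\in\operatorname{supp}\nu$. Choose a column of each array whose average $x^n$ tends to $x$, and let $Y_n$ be its entry in the random row. Given $\delta>0$, let $B$ consist of the columns with $|x_j-x|<\delta$. For some $\varepsilon>0$ and all large $n$ we have $|B|\ge2\varepsilon L$. Lemma 1.3(b) with $\rho_a=r_\varepsilon(m_a)$ then gives
$$\mathbb E\big(|Y_n|-r_\varepsilon(m_n)\big)_+\le4d\delta$$
for large $n$. Since $\delta$ is arbitrary, (3.1) shows that $(Y_n)$ is uniformly integrable.

*Step 2: limiting potentials.* Fix $x_0\in\operatorname{supp}\nu$, with $x_0^n$ and $Y_n^0$ as in Step 1. Adding centered constants to the potentials, we may assume $\varphi_n(x_0^n)=|x_0^n|^2/2$ in every row. The convex function
$$z\mapsto\varphi_n(z)-\tfrac12|x_0^n|^2-Y_n^0\cdot(z-x_0^n)$$
is nonnegative and has expectation at most $|z-x_0^n|^2/2$. Its supremum over a cube is at most the sum of its values at the vertices. Thus $\mathbb E\sup_{|z|\le R}|\varphi_n(z)|$ is bounded in $n$ for each $R$.

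Locally bounded families of convex functions are locally equi-Lipschitz. Hence $(\varphi_n)$ is tight for locally uniform convergence. The random couplings $\gamma_n$ are tight because their marginals converge in law. Along a further subsequence, and on a Skorokhod representation,
$$(m_n,\varphi_n,\gamma_n)\to(m,\varphi,\gamma)\quad\text{a.s.}$$
Here $m\sim\Gamma$, the measure $\gamma$ couples $\nu$ and $m$, and $\operatorname{supp}\gamma\subset\partial\varphi$. Each $\varphi(z)$ is integrable, by Fatou's lemma.

For $x\in\operatorname{supp}\nu$, we have $\varphi_n(z)-\varphi_n(x^n)\ge-|Y_n||z-x^n|$. By Step 1, these variables have uniformly integrable negative parts. Fatou's lemma and Lemma 1.3(c) now give
$$\mathbb E[\varphi(z)-\varphi(x)]\le\tfrac12(|z|^2-|x|^2),\qquad x\in\operatorname{supp}\nu,\ z\in\mathbb R^d.\tag{3.2}$$

*Step 3: proof of (i).* Put $f(z)=|z|^2/2-\varphi(z)$, so that $f(x_0)=0$. By (3.2), $\mathbb Ef\ge0$ everywhere and $\mathbb Ef=0$ on $\operatorname{supp}\nu$. For $(x,y)\in\partial\varphi$ and any $z$,
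$$\tfrac12|x-y|^2\le\tfrac12|z-y|^2+f(x)-f(z).$$
Let $\mu$ be finitely supported. For each realization, glue $\gamma$ with an optimal coupling of $\mu$ and $m$. The last inequality shows that the negative part of $f$ is $\mathbb P\otimes\nu$-integrable, and that
$$\tfrac12W_2^2(\nu,m)\le\tfrac12W_2^2(\mu,m)+\int f\,d\nu-\int f\,d\mu.$$
Fubini's theorem yields $\mathbb EW_2^2(\nu,m)\le\mathbb EW_2^2(\mu,m)$. Such $\mu$ are dense in $\mathcal W_2$, so $\nu$ is a barycenter of $\Gamma$.

*Step 4: proof of (ii).* Now $m=m_0$ a.s. Consider two realizations $(\varphi,\gamma)$ and $(\tilde\varphi,\tilde\gamma)$. We show that $\tilde\gamma$ is concentrated on $\partial\varphi$, by a truncation argument familiar in optimal transport (cf. [18]).

Put $F=\varphi-\tilde\varphi$ and $G=\tilde\varphi^*-\varphi^*$, the latter being finite $m_0$-a.e. Young's inequality gives $F(x)\le G(y)$ $\gamma$-a.e., and $F(x)\ge G(y)$ $\tilde\gamma$-a.e. The two couplings have the same marginals, so
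$$\int\arctan F\,d\nu=\int\arctan G\,dm_0.$$
It follows that $F(x)=G(y)$ $\tilde\gamma$-a.e. This means that $\varphi(x)+\varphi^*(y)=x\cdot y$ $\tilde\gamma$-a.e., as claimed.

Fix $\tilde\gamma$ and $(x,y)\in\operatorname{supp}\tilde\gamma$. Since $\partial\varphi$ is closed, almost surely $\varphi(y)-\varphi(x)\ge y\cdot(y-x)$. Taking expectations and using (3.2) with $z=y$ gives $|x-y|^2\le0$. So $\tilde\gamma$ is supported on the diagonal, and $\nu=m_0$. ∎

### 3.2. Convergence to the true model

We work in the dominated setting of [5].

**Assumption 3.2.** The prior $\Pi$ belongs to $\mathcal W_2(\mathcal W_2)$. Its models have jointly measurable densities $m(x)$ with respect to a $\sigma$-finite measure $\lambda$ on $\mathbb R^d$.

The moment condition says only that the prior Wasserstein risk is finite. The posterior is $\Pi_n(dm)\propto m(x_1)\cdots m(x_n)\Pi(dm)$, and $m_0^{(\infty)}$ denotes the law of an i.i.d. sequence drawn from $m_0$. We write $m_0\in\mathrm{KL}(\Pi)$ if $\Pi(m:D_{KL}(m_0\|m)<\eta)>0$ for every $\eta>0$.

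Schwartz's theorem [11, Theorem 6.17 and Example 6.20] states that if $m_0\in\mathrm{KL}(\Pi)$, then $\Pi_n(U^c)\to0$ $m_0^{(\infty)}$-a.s. for every weak neighborhood $U$ of $m_0$.

**Theorem 3.3.** *Suppose Assumption 3.2 holds and $m_0\in\mathrm{KL}(\Pi)$. Then, $m_0^{(\infty)}$-a.s., $\Pi_n\in\mathcal W_2(\mathcal W_2)$ for all $n$, and every sequence $\hat m^n$ of barycenters of $\Pi_n$ converges weakly to $m_0$.*

*Proof.* Put $g=1+M_2$. Since $\Pi(m:m_0\ll m)>0$, the normalizing constant of $\Pi_n$ is a.s. positive. Moreover,
$$\mathbb E\int g(m)\prod_{i\le n}\frac{m(x_i)}{m_0(x_i)}\,\Pi(dm)\le\int g\,d\Pi<\infty.$$
Hence $\Pi_n\in\mathcal W_2(\mathcal W_2)$ a.s. Schwartz's theorem, applied to a countable base of neighborhoods, gives $\Pi_n\to\delta_{m_0}$ weakly a.s.

Given $\varepsilon>0$, choose $K$ so that the open set $U=\{m:m(|x|\ge K)<\varepsilon\}$ contains $m_0$. The prior $\tilde\Pi\propto(\mathbf 1_U+g\mathbf 1_{U^c})\Pi$ dominates a positive multiple of $\Pi$, so $m_0\in\mathrm{KL}(\tilde\Pi)$. Schwartz's theorem for $\tilde\Pi$ gives
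$$\int_{U^c}g\,d\Pi_n=\Pi_n(U)\,\frac{\tilde\Pi_n(U^c)}{\tilde\Pi_n(U)}\longrightarrow0\quad\text{a.s.}$$
We have $r_\varepsilon\le K$ on $U$, and $r_\varepsilon\le g/\varepsilon$ everywhere by (1.2). Therefore $\int(r_\varepsilon-K)_+\,d\Pi_n\to0$ a.s. Taking $\varepsilon=1/j$ for $j\ge1$ shows that (3.1) holds a.s. We conclude by Theorem 3.1(ii). ∎

**Remark 3.4.** In [5] the risk may also be minimized over a prescribed model space $\mathcal M$. Theorem 3.3 covers that estimator whenever $\mathcal M$ contains an unconstrained barycenter of each $\Pi_n$. We make no claim for other model spaces.

**Example 3.5.** The true model may have no mean. Let $m_0$ be a density with $\int\log(1+|x|)\,m_0(dx)<\infty$, such as a Cauchy density. Give prior mass $2^{-j}$ to $m_j\propto\min(1,j^2/|x|^2)\,m_0$, for $j\ge1$. Then $M_2(m_j)=O(j^2)$ and
$$D_{KL}(m_0\|m_j)\le2\int\big(\log(|x|/j)\big)_+\,m_0(dx)\to0,$$
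so Theorem 3.3 applies.

The last two examples show the limits of Theorem 3.3.

**Example 3.6.** Weak convergence cannot be replaced by convergence in $W_1$. On the line, let $m_0=\delta_0$ and give prior mass $2^{1-j}$ to
$$m_j=(1-1/j)\delta_0+(1/j)\delta_{j^2},\qquad j\ge2.$$
The hypotheses of Theorem 3.3 hold. All observations equal $0$, so the posterior weights are $p_{n,j}\propto2^{-j}(1-1/j)^n$, and $p_{n,j}\to0$ for each fixed $j$. The mean of the BWB is $\sum_jjp_{n,j}$, which tends to infinity.

**Example 3.7.** The theorem is false in $\ell^2$. In the previous example, replace $m_j$ by the $j$ equally likely models
$$(1-1/j)\delta_0+(1/j)\delta_{j^3e_{j,l}},\qquad l\in[j].$$
Here $e_{j,1},\dots,e_{j,j}$ are the unit vertices of a centered regular simplex, and different simplices lie in orthogonal subspaces. The prior still has a finite second moment and contains $\delta_0$ in its Kullback–Leibler support. The $j$-th group still has posterior mass $p_{n,j}$.

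Inner products are negative within a group and zero between groups. Every solution of (1.1) therefore makes the $j$ outlier events of group $j$ disjoint, so that exactly one of them occurs. Consequently every BWB is carried by the sphere
$$|x|^2=\sum_jp_{n,j}^2\,j^4.$$
For each $K\ge2$, Cauchy–Schwarz bounds the right side below by $\big(\sum_{j\ge K}p_{n,j}\big)^2/\sum_{j\ge K}j^{-4}$. So the radius tends to infinity with $n$. The BMA converges to $\delta_0$ in total variation, while the entire mass of the BWB escapes.

## Appendix A. Online weights

*Proof of Lemma 2.4.* Starting from $H_0=\delta^2\mathrm{Id}$, define
$$\tau_j=(u_j^tH_{j-1}^{-1}u_j)^{1/2},\qquad w_j=\min\Big(1,\frac1{4k\tau_j}\Big),\qquad H_j=H_{j-1}+\frac{w_j}{\tau_j}u_ju_j^t.$$
Write $\|y\|_l^2=y^tH_ly$. The matrices $H_l$ increase, so $\delta|y|\le\|y\|_l$, and $|y\cdot u_j|\le\tau_j\|y\|_l$ for $j\le l$. Therefore
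$$\|y\|_l^2=\delta^2|y|^2+\sum_{j\le l}\frac{w_j}{\tau_j}(y\cdot u_j)^2\le\|y\|_l\Big(\delta|y|+\sum_{j\le l}w_j|y\cdot u_j|\Big).$$
Since $4kw_j|y\cdot u_j|\le\|y\|_l$, the stated inequality follows.

The same estimate gives $H_n\le(\delta+n)^2\mathrm{Id}$. As $\det H_j=(1+w_j\tau_j)\det H_{j-1}$, we obtain
$$\sum_j\log(1+w_j\tau_j)\le2d\log(1+n/\delta).$$
Each $j$ with $w_j<1$ contributes $\log(1+\frac1{4k})\ge\frac1{5k}$ to the left side. This bounds the number of such $j$. ∎

## Appendix B. The extremal configuration

*Proof of Lemma 2.8.* Put $\ell=\lfloor(\log q)/100\rfloor$. We index the $N=\ell n$ vectors by pairs $(b,s)\in[\ell]\times[n]$, listed by non-increasing $b$. Each vector has four orthogonal components. All estimates below are for large $q$.

*First component.* We use the classical code of an elliptic quadric; see [6] for related spherical codes. Consider the $q^4$ polynomials
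$$P(z)=a_0+a_1z+a_1^qz^q+a_2z^{q+1},\qquad a_0,a_2\in\mathbb F_q,\quad a_1\in\mathbb F_{q^2}.$$
They map $\mathbb F_{q^2}$ into $\mathbb F_q$, and two distinct ones agree at no more than $q+1$ points. Let $(e_t)_{t\in\mathbb F_q}$ be unit vectors in $\mathbb R^q$ with pairwise inner products $-1/(q-1)$. The unit vectors $q^{-1}(e_{P(z)})_{z\in\mathbb F_{q^2}}\in\mathbb R^n$ then have pairwise inner products at most $1/(q(q-1))\le2q^{-2}$. Choose $N$ of them and call them $c_{b,s}$.

*Second component.* Let
$$\xi_b=(1,b,b^2),\qquad h_b=(\tfrac12-b^2,\,2b,\,-1),\qquad\kappa_b=20^bq^{-0.45}.$$
Then $h_b\cdot\xi_{b'}=\frac12-(b-b')^2$. Also $|\xi_b|,|h_b|\le3\ell^2$ and $q^{-0.45}\le\kappa_b\le q^{-0.42}$. For $\xi\in\mathbb R^3$, let $\xi^{[s]}\in(\mathbb R^3)^n$ have $\xi$ in slot $s$ and zeros elsewhere. The second component is $\kappa_b\xi_b^{[s]}$.

*Third component.* Choose $\sigma_b\in\mathbb R^\ell$ with $|\sigma_b|^2=\ell q^{-0.8}$ and pairwise inner products $-q^{-0.8}$. They exist because this Gram matrix is diagonally dominant. Choose unit vectors $f_1,\dots,f_n\in\mathbb R^{\lfloor n/\ell\rfloor}$ with $|f_s\cdot f_{s'}|\le q^{-1.4}$ for $s\ne s'$. Normalized random sign vectors work, since by Hoeffding's inequality the failure probability is at most $n^2\exp(-\lfloor n/\ell\rfloor q^{-2.8}/2)<1$. The third component is $\sigma_b\otimes f_s$.

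For distinct indices, the first three components together have inner product at most $\alpha:=3q^{-2}$. Indeed, the second and third contribute at most $9\ell^4q^{-0.84}-q^{-0.8}<0$ if $s=s'$, and at most $\ell q^{-2.2}\le q^{-2}$ if $s\ne s'$.

*Fourth component.* Put $\beta=16\ell\alpha$. Choose $\mu_b\in\mathbb R^\ell$ with
$$|\mu_b|^2=\beta/4,\qquad\mu_b\cdot\mu_{b'}=-2\alpha-\beta r^220^{-r}\quad\text{for }r=|b-b'|\ge1.$$
This Gram matrix is diagonally dominant, because $2\ell\alpha=\beta/8$ and $2\sum_{r\ge1}r^220^{-r}<1/8$.

Now define
$$v_{b,s}=\big(c_{b,s},\ \kappa_b\xi_b^{[s]},\ \sigma_b\otimes f_s,\ \mu_b\big),\qquad Y_{(b,s),J}=v_{b,s}+\zeta_{b,J},$$
where
$$\zeta_{b,J}=\frac\beta{\kappa_b}\Big(nh_b^{[J]}-\sum_{s'}h_b^{[s']}\Big)$$
lies in the second component. The dimension is at most $6n$, and $1\le|v_{b,s}|^2\le2$. The $Y_{(b,s),J}$ are nonzero, and their average over $J$ is $v_{b,s}$.

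*Verification of (a).* Let $\vartheta=|A|/n\in(0,1)$. Then $\frac1n\sum_{J\in A}Y_{(b,s),J}=\vartheta v_{b,s}+\bar\zeta$, with
$$\bar\zeta=\frac\beta{\kappa_b}\sum_{s'}(\mathbf 1_A(s')-\vartheta)h_b^{[s']}.$$
We have $v_{b,s}\cdot\bar\zeta\le\beta(1-\vartheta)/2$ and $|\bar\zeta|^2=\vartheta(1-\vartheta)\,n\beta^2|h_b|^2/\kappa_b^2$. Moreover,
$$\beta+n\beta^2|h_b|^2/\kappa_b^2=O(\ell^6q^{-0.1})<1.$$
The squared norm in (a) is thus less than $\vartheta^2|v_{b,s}|^2+\vartheta(1-\vartheta)\le\vartheta|v_{b,s}|^2$.

*Verification of (b).* Let $(b',s')$ come after $(b,s)$, so that $r=b-b'\ge0$. Then
$$\zeta_{b,J}\cdot v_{b',s'}=\beta\,20^{-r}\,\big(n\mathbf 1_{\{s'=J\}}-1\big)\big(\tfrac12-r^2\big).$$
Write $T=Y_{(b,s),J}\cdot v_{b',s'}$. There are three cases.

- If $r\ge1$, then $T\le\alpha-2\alpha-\beta r^220^{-r}+\beta r^220^{-r}<0$.
- If $r=0$ and $s'\ne J$, then $T\le\alpha+\beta/4-\beta/2<0$.
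- If $r=0$ and $s'=J$, then $T\ge-2+\beta(n-1)/2>0$, since $\beta n=48\ell q$.

The last case occurs for at most one index $(b',s')$, which proves (b). ∎
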